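\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}


\begin{document}

\title[Draining Networks of M/G/1 Queues with Truncated Service]{Convergence Rates Uniform in Size and Load for Draining Fluid Networks of M/G/1 Queues with Truncated Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider open networks of $n$ M/G/1 workload processes with independent inputs and arbitrary service distributions. Work that exceeds the capacity of a station is truncated, and released work is passed on as a fluid in fixed proportions. A network is called draining if every station can release work faster than the network can send work to it. For draining networks we prove convergence in total variation at an explicit exponential rate that does not involve the arrival rates. If the other station parameters are bounded above and below and the mean route length is bounded, this rate is independent of $n$ and the mixing time is $O(\log n)$ at every load. Both orders are sharp when service requirements are small compared with the capacities. Drainage is necessary: if any other open network is replicated, its mixing time at the worst load grows at least linearly. The proof uses a coupling that anticipates future arrivals. In contrast, homogeneous, completely connected networks with a discrete service distribution have initial states from which every co-adapted coupling needs a time exponential in $n$.
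\end{abstract}

\maketitle

\section{Introduction}
This paper is about the speed at which a large system of interacting $M/G/1$ queues with truncated service forgets its initial state. Let $V^x(t)$ be the vector of workloads at time $t$ when the system starts in $x$, and let $\pi$ be the invariant distribution. We study
\[
d(t)=\sup_x\|\PP(V^x(t)\in\cdot)-\pi\|_{TV},
\]
where $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$, through the rate and the mixing time
\[
\gamma=-\limsup_{t\to\infty}\frac1t\log d(t),\qquad \tmix=\inf\{t:d(t)\le 1/4\}.
\]
As usual, $\bar d(t)=\sup_{x,y}\|\PP(V^x(t)\in\cdot)-\PP(V^y(t)\in\cdot)\|_{TV}$ is nonincreasing and satisfies $\bar d(t)/2\le d(t)\le\bar d(t)$.
\\

{\bf The model: a network with truncated service}.
Station $j\in\{1,\ldots,n\}$ has capacity $K_j\in(0,\infty)$ and release rate $r_j>0$. Customers arrive there from outside at Poisson rate $\lambda_j\ge0$, and their service requirements have distribution $G_j$ on $(0,\infty)$. The resulting compound Poisson processes $J_1,\ldots,J_n$ are independent. A fraction $p_{ij}$ of the work released by $i$ flows into $j$. The matrix $P=(p_{ij})$ is substochastic with spectral radius less than one, so the network is open. Work that does not fit into a station is lost. With
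\[
R=\Id-P^{\top},\qquad s=Rr,
\]
the workload process is the solution, with values in $\prod_j[0,K_j]$, of
\begin{equation}\label{model}
V^x(t)=x+J(t)-st+RL^x(t)-U^x(t).
\end{equation}
The unused release capacity $L^x_j$ and the truncated work $U_j^x$ are nondecreasing and start at $0$. They increase only when $V_j^x=0$ and $V_j^x=K_j$, respectively. We call the network {\it draining} if
\begin{equation}\label{drain}
s_j=r_j-\sum_i r_ip_{ij}>0\qquad\text{for all }j .
\end{equation}
This condition does not involve the arrival rates. Each station may be underloaded, critical or overloaded, and the routes may contain cycles.
\\

{\bf The parameters}.
For a draining network, and $S$ with distribution $G_j$, put
\[
m_j=\EE(S\wedge K_j),\qquad \kappa_j=\frac{\EE\bigl((S\wedge K_j)^2\bigr)}{m_j},\qquad \theta_j=\frac{K_j^2}{s_j\kappa_j},
\]
\[
H=\max_i\bigl((\Id-P)^{-1}\one\bigr)_i,\qquad \Theta=\max_i\bigl((\Id-P)^{-1}\theta\bigr)_i .
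\]
Thus $H$ is the largest mean number of visits on a route governed by $P$, and $\Theta$ is the largest mean duration of a route if a visit to $j$ takes time $\theta_j$. Clearly $\max_j\theta_j\le\Theta\le H\max_j\theta_j$. We also need the dimensionless number
\[
A=\max\Bigl\{H,\ \frac{\max_jr_j}{\min_js_j},\ \frac{\max_jK_j}{\min_jm_j}\Bigr\}.
\]
Our main result is that every draining network satisfies
\begin{equation}\label{mainbound}
d(t)\le C\,n^5A^{20}\,e^{-t/(40\Theta)},\qquad t\ge0,
\end{equation}
for all arrival rates, with an absolute constant $C$.
\\

For $n=1$ and $P=0$ the model is the classical finite dam. Kolb, Stadje and W\"ubker \cite{KSW} showed that its rate of convergence is bounded below uniformly in the arrival rate, but not uniformly in the arrival rate and the service distribution together. They drive two copies by the same input, and observe that the copies merge once the upper one is empty or the lower one is full. Their paper is our starting point.

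Networks of the form \eqref{model} with infinite capacities were studied by Kella \cite{Ke}. Their monotonicity and $\ell^1$-contraction properties are due to Kella and Whitt \cite{KW}, and exact simulation is treated in \cite{BC1}. For their Brownian counterparts, under uniform stability conditions, Blanchet and Chen \cite{BC2} obtained a Wasserstein relaxation time polynomial in $n$. Banerjee and Budhiraja \cite{BB} reduced it to $O((\log n)^2)$. Wasserstein bounds for tandem fluid networks are given in \cite{QBG}. For finite Jackson networks with losses, polynomial coupling times were proved for acyclic routing \cite{Do} and under a drift condition \cite{AG}. We know of no earlier total variation rate for \eqref{model} that is uniform in the size of the network.

The proof of \eqref{mainbound} has two stages. First we apply the observation of \cite{KSW} at each station separately. This shows that copies with the same input approach each other quickly. They need not meet quickly, because a station that empties hands its discrepancy to all its successors. In the second stage we therefore move one arrival time at each station that is busy at the terminal time, so that the copies agree exactly at that time. The displacements solve a diagonally dominant linear system which depends on the future. No smoothness of $G_j$ is needed. The scheme of first bringing two copies close and then displacing a jump time was used for a one-dimensional process by Bardet et al.\ \cite{BCGMZ}, and perturbation of Poisson jump times is the basis of the calculus in \cite{CP}. That Markovian couplings can be much slower than the convergence itself is known for other chains \cite{BK,KR}.

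Section 2 contains the proof of \eqref{mainbound} (Theorem \ref{main}). Section 3 gives four converse results. If service requirements are at most $1/16$ of the capacities, then $1/\Theta$ is the worst-case rate up to a factor of order $H$ (Theorem \ref{sharp}). Homogeneous networks in which small service requirements occur have mixing time of exact order $\log n$ (Theorem \ref{logn}). The replications of a network mix in logarithmic time uniformly in the load if and only if the network is draining (Theorem \ref{dichotomy}). Finally, in homogeneous, completely connected networks the common-input coupling is exponentially slow, and for discrete service distributions so is every co-adapted coupling (Theorem \ref{slow}).

\section{Analysis of Draining Networks}

\subsection{The motion between arrivals}
Inequalities between vectors, and positive and negative parts, are understood coordinatewise. Let $e_j$ be the $j$th unit vector and $w=(\Id-P)^{-1}\one$. Put $|z|=\sum_j|z_j|$ and $\|z\|=\sum_jw_j|z_j|$. Since $Pw=w-\one$,
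\begin{equation}\label{norms}
|z|\le\|z\|\le H|z|,\qquad |P^\top z|\le|z|,\qquad \|P^{\top}z\|\le\|z\|-|z| .
\end{equation}

Equation \eqref{model} has a unique solution for every open network. Indeed, by the comparison properties of the two-sided reflection \cite{KLRS}, $L_j$ is a nonexpansive function of the net input $J_j(t)-s_jt-(P^\top L)_j(t)$ in the variation norm on bounded time intervals. By \eqref{norms}, Banach's fixed point theorem applies. Without arrivals, $\|V(t)\|$ decreases at speed at least $\min_jr_j$ until the network is empty. Hence Doeblin's condition holds, and $\pi$ exists and is unique.

For the rest of this section the network is draining. Replacing each service requirement $S$ at station $j$ by $S\wedge K_j$ does not change $V$, so we assume that $G_j$ is concentrated on $(0,K_j]$. We choose the units of work and time such that $\max_jK_j=\max_jr_j=1$. Then
\begin{equation}\label{units}
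r_j\le1,\qquad K_j\le1,\qquad s_j\ge1/A,\qquad m_j\ge1/A,\qquad H\le A,
\end{equation}
and $1\le\Theta\le A^3$ because $m_j\le\kappa_j\le K_j$.

A {\it subnetwork} is obtained by deleting some stations, restricting $P$, and keeping $s_j,K_j,\lambda_j,G_j$ for the remaining stations. By \eqref{model}, these stations evolve as the subnetwork as long as no deleted station is empty. Passing to a subnetwork can only decrease $r=R^{-1}s$, $H$ and $\Theta$, so it preserves \eqref{units}.

For $z\in\RR^n$ the map $\ell\mapsto(P^\top\ell-z)^+$ is order preserving, and it is a strict contraction for $\|\cdot\|$. Let $\ell(z)$ be its fixed point and put $\zeta(z)=z-P^\top\ell(z)$. Then
\begin{equation}\label{lcp}
\zeta(z)^-=\ell(z),\qquad \zeta(z)^+=z+R\ell(z).
\end{equation}
The next lemma collects standard properties of the reflection (cf.\ \cite{KW}) in the form we need.

\begin{lemma}\label{flow}
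\begin{itemize}
\item[(i)] $\ell$ is nonincreasing and $\zeta$ is nondecreasing.
\item[(ii)] $|\zeta(z)^+-\zeta(z')^+|\le|z-z'|$ and $|\zeta(z)-\zeta(z')|\le H|z-z'|$.
\item[(iii)] $su\le\zeta(z)-\zeta(z-su)\le ru$ for $u\ge0$.
\item[(iv)] Before the first arrival, $V^x(t)=\zeta(x-st)^+$, $L^x(t)=\ell(x-st)$ and $U^x(t)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by iterating the contraction. For (ii), let $\Delta$ denote the difference of the values at $z$ and $z'$. In each coordinate,
\[
|\Delta\zeta_j^+|+|\Delta\ell_j|=|\Delta\zeta_j|\le|\Delta z_j|+|(P^\top\Delta\ell)_j| .
\]
Summing over $j$ gives the first inequality. Summing with weights $w_j$ gives $\|\Delta\zeta^+\|+|\Delta\ell|\le\|\Delta z\|$, and hence the second.

For (iii), note that
\[
\bigl(P^\top(\ell(z)+ru)-(z-su)\bigr)^+=\bigl(P^\top\ell(z)-z+ru\bigr)^+\le\ell(z)+ru .
\]
Thus $\ell(z)\le\ell(z-su)\le\ell(z)+ru$, and (iii) follows from $s+P^\top r=r$. By (i) and \eqref{lcp}, the functions in (iv) solve \eqref{model}.
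\end{proof}

So between arrivals a nonempty station loses work at a speed in $[s_j,r_j]$, and an empty station stays empty. An arrival of size $S$ at $j$ replaces $V_j$ by $(V_j+S)\wedge K_j$. For a fixed input, $L^x(t)$ is continuous in $x$, and $|V^x(t)-V^y(t)|$ is nonincreasing in $t$.

\subsection{Hitting the boundary and the common-input coupling}
We first show that each station soon empties or overflows, whatever the load and whatever the other stations do.

\begin{lemma}\label{hit}
For all $x$, $j$ and all arrival rates,
\[
\PP\bigl(L^x_j(10\theta_j)+U^x_j(10\theta_j)=0\bigr)\le1/2 .
\]
\end{lemma}
\begin{proof}
Let $t=10\theta_j$ and $X=J_j(t)$. On the event in question, the other stations evolve up to time $t$ as the subnetwork without $j$. Let $\tilde L$ be the unused capacity in that subnetwork, and put $Y=s_jt+\sum_{i\ne j}p_{ij}\tilde L_i(t)$. Then $Y\ge s_jt$, $Y$ is independent of $X$, and the event implies
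\begin{equation}\label{window}
0\le x_j+X-Y\le K_j .
\end{equation}

Suppose that $\lambda_jm_j\le0.4s_j$. Since $s_jt\ge10K_j$, \eqref{window} forces $X\ge0.9s_jt$. By Markov's inequality this has probability at most $4/9$.

Otherwise $v=\mathrm{Var}\,X=\lambda_jm_j\kappa_jt>4K_j^2$, and we use a concentration argument from Stein's method (cf.\ \cite{CS}). Fix $c\in\RR$. Let $f$ equal $-K_j$ to the left of $c$, have slope one on $[c,c+2K_j]$, and equal $K_j$ to the right of this interval. If $S$ has distribution $G_j$ and is independent of $X$, the Mecke formula \cite{LP} gives
\[
K_j\sqrt v\ \ge\ \EE\bigl((X-\EE X)f(X)\bigr)=\lambda_jt\,\EE\bigl(S\,(f(X+S)-f(X))\bigr)\ \ge\ v\,\PP(c\le X\le c+K_j).
\]
Conditioning on $Y$ shows that \eqref{window} has probability at most $K_j/\sqrt v<1/2$.
\end{proof}

Now let $x\le y$ and drive both copies by the same input. By Lemma \ref{flow}, $\delta(t)=V^y(t)-V^x(t)\ge0$. Moreover $D=L^x-L^y$ and $U^y-U^x$ are nondecreasing. For $D$, apply Lemma \ref{flow}(i) and (iv) on any interval without arrivals. For $U^y-U^x$, note that a fuller station truncates more. With $O=D+U^y-U^x$, equation \eqref{model} gives
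\begin{equation}\label{balance}
\delta(t)=\delta(0)+P^\top D(t)-O(t).
\end{equation}
Thus $O_j(t)$ is the amount of discrepancy that has left station $j$ by time $t$.

\begin{prop}\label{wass}
For all $x,y$, all $t\ge0$ and all arrival rates, the common-input coupling satisfies
\[
\EE|V^x(t)-V^y(t)|\le e^{1-t/(20\Theta)}\,|x-y| .
\]
\end{prop}
\begin{proof}
Both copies lie between those started in $x\wedge y$ and $x\vee y$, so we may assume $x\le y$. Fix $j$ and let $\tau=10\theta_j$. We claim that
\begin{equation}\label{leave}
\EE\, O_j(\tau)\ge\delta_j(0)/2 .
\end{equation}
For $\alpha\in[0,1]$ put $z(\alpha)=x+\alpha(y-x)$ and $\psi(\alpha)=U_j^{z(\alpha)}(\tau)-L_j^{z(\alpha)}(\tau)$. This function is nondecreasing, and $\psi(1)-\psi(0)=O_j(\tau)$.

Compare the copies started in $z(\alpha)$ and $z(\alpha')$, where $\alpha'>\alpha$. If $U_j^{z(\alpha)}(\tau)>0$, station $j$ is full in the lower copy at some time in $[0,\tau]$. If $L_j^{z(\alpha)}(\tau)>0$ and $\alpha'$ is close to $\alpha$, then $L_j^{z(\alpha')}(\tau)>0$ by continuity, so station $j$ is empty in the upper copy at some time in $[0,\tau]$. In both cases the $j$th coordinates agree at that time, and \eqref{balance} yields $\psi(\alpha')-\psi(\alpha)\ge(\alpha'-\alpha)\delta_j(0)$. Therefore
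\[
O_j(\tau)\ge\int_0^1\psi'(\alpha)\,d\alpha\ge\delta_j(0)\int_0^1\one_{\{L_j^{z(\alpha)}(\tau)+U_j^{z(\alpha)}(\tau)>0\}}\,d\alpha,
\]
and \eqref{leave} follows from Lemma \ref{hit}.

By the Markov property, $\EE\delta_j(t)\le2\,\EE(O_j(t+\tau)-O_j(t))$. Integrating over $t$ we obtain
\[
\int_0^\infty\EE\delta_j(t)\,dt\le20\,\theta_j\,\EE\, O_j(\infty).
\]
Let $a=(\Id-P)^{-1}\theta$. Take the scalar product of \eqref{balance} with $a$, and use $\delta\ge0$, $D\le O$ and $a-Pa=\theta$. This gives $\sum_j\theta_jO_j(\infty)\le a\cdot\delta(0)\le\Theta|\delta(0)|$. Put $f(t)=\EE|\delta(t)|$. Using the Markov property once more, we find
\[
F(t):=\int_t^\infty f(u)\,du\le20\Theta f(t),\qquad t\ge0 .
\]
Since $F'=-f$ almost everywhere, $F(t)\le20\Theta f(0)e^{-t/(20\Theta)}$. Finally, $f$ is nonincreasing. Hence $f(t)\le F(t-20\Theta)/(20\Theta)$ for $t\ge20\Theta$, and $f(t)\le f(0)$ for smaller $t$.
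\end{proof}

\subsection{A coupling that moves arrival times}
The following proposition passes from nearby initial states to nearby distributions.

\begin{prop}\label{smooth}
Assume \eqref{units} and let $\Lambda=\sum_j\lambda_j$. For all $x,y$ and $u\ge2$,
\[
\|\PP(V^x(u)\in\cdot)-\PP(V^y(u)\in\cdot)\|_{TV}\le n\,2^{-\lfloor(u-1)/(10\Theta)\rfloor}+15\,n^2A^4(1+\Lambda u)^2|x-y| .
\]
\end{prop}
\begin{proof}
Put $\eta=|x-y|$ and $\varepsilon=3nA^3\eta$. We may assume $\varepsilon<1$. The distance is nonincreasing in time, so it suffices to bound it at one deterministic time $t\in[u-1,u]$, which is chosen in Step 4.

{\it Step 1: patterns.} Let $T_1<\dots<T_N$ be the arrival times in $(0,t)$, and put $T_0=0$ and $T_{N+1}=t$. The $k$th customer arrives at station $j_k$ with requirement $S_k$. In Steps 1--3 we condition on $N$ and on these marks. Then $T=(T_1,\ldots,T_N)$ is uniformly distributed on a simplex. By Lemma \ref{flow}, the states $v^k=V^x(T_k)$ are given by $v^0=x$ and
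\begin{equation}\label{rec}
\begin{aligned}
z^k&=v^{k-1}-s\,(T_k-T_{k-1}), &\zeta^k&=\zeta(z^k) &&(1\le k\le N+1),\\
\xi^k&=\zeta^k_{j_k}+S_k-K_{j_k}, &v^k&=(\zeta^k)^++\bigl(S_k-(\xi^k)^+\bigr)e_{j_k} &&(1\le k\le N),
\end{aligned}
\end{equation}
and $V^x(t)=(\zeta^{N+1})^+$. The {\it margin} of $(x,T)$ is the smallest of all the numbers $T_k-T_{k-1}$, $|\zeta^k_j|$ and $|\xi^k|$. If it is positive, the {\it pattern} of $(x,T)$ is the list of the signs of all $\zeta_j^k$ and $\xi^k$.

Fix a pattern that occurs. Let $I_k=\{j:\zeta^k_j<0\}$ be the set of stations that are empty just before $T_k$. Since an empty station stays empty until it has an arrival,
\begin{equation}\label{nested}
I_k\setminus\{j_k\}\subset I_{k+1}.
\end{equation}
Call the $k$th arrival a {\it reset} if $j_k\in I_k$ or $\xi^k>0$. After a reset the workload of station $j_k$ equals $S_k$ or $K_{j_k}$, respectively.

For a set $I$ of stations let $\Pi_I$ be the projection onto the vectors vanishing on $I$, along the span of $\{Re_i:i\in I\}$. (These matrices also appear in \cite{BC2}.) Explicitly,
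\begin{equation}\label{proj}
\Pi_Iz=z-Rb,\qquad\text{where } b_I=\sum_{l\ge0}(P_{II}^\top)^lz_I\text{ and }b=0\text{ outside }I .
\end{equation}
If $z\ge0$, then $b_i\ge z_i$ for $i\in I$, $(\Pi_Iz)_j\ge z_j$ for $j\notin I$, and $\|\Pi_Iz\|=\|z\|-|b|$. In particular $\Pi_I$ is a nonnegative matrix which does not increase $\|\cdot\|$.

Write $\Pi_k=\Pi_{I_k}$. By \eqref{lcp}, $(\zeta^k)^+=\Pi_kz^k$. Let $C_k$ be the matrix that sets coordinate $j_k$ to zero if arrival $k$ is a reset, and the identity otherwise. Put
\[
F_N=\Pi_{N+1},\qquad F_{k-1}=F_kC_k\Pi_k\quad(1\le k\le N).
\]
By \eqref{rec}, for all $(x,T)$ with the given pattern,
\begin{equation}\label{affine}
V^x(t)=F_0x+\sum_{k=1}^NT_k\,g_k+\text{const},\qquad g_k=F_k(s-C_k\Pi_ks).
\end{equation}
The constant depends only on the marks and the pattern. No $F_k$ increases $\|\cdot\|$, and all $F_k$ map into $\RR^B$, where $B$ is the complement of $I_{N+1}$.

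{\it Step 2: the last resets control the final state.} Call $T$ {\it good} if $(x,T)$ has margin larger than $\varepsilon$ and $L_j^x(t)+U_j^x(t)>0$ for all $j$. Consider the pattern of a good $T$, and let $j\in B$. If $j\in I_l$ for some $l$, then \eqref{nested} and $j\notin I_{N+1}$ show that $j$ has a reset with index at least $l$. Hence $j$ has at least one reset. Let $k=k(j)$ be the last one. Then $j\notin I_l$ for all $l>k$, and so $F_ke_j=e_j$.

Let $b$ be the vector in \eqref{proj} for $z=s$ and $I=I_k$. Then
\[
s-C_k\Pi_ks=\sum_{i\in I_k}b_i\,Re_i+(\Pi_ks)_j\,e_j .
\]
By \eqref{nested}, $\Pi_{k+1}$, and hence $F_k$, annihilates $Re_i$ for $i\in I_k\setminus\{j\}$. Thus
\[
g_k=\begin{cases} b_j\,(e_j-F_kP^\top e_j),& j\in I_k,\\ (\Pi_ks)_j\,e_j,& j\notin I_k.\end{cases}
\]
Since $\|P^\top e_j\|=w_j-1$, in both cases
\[
g_{k(j)}=\beta_j(e_j-q_j)\qquad\text{with}\quad\beta_j\ge s_j,\quad\|q_j\|\le w_j-1 .
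\]
Consequently, for every $h\in\RR^B$,
\[
\Bigl\|\sum_{j\in B}h_j\,g_{k(j)}\Bigr\|\ge\sum_{j\in B}\beta_j|h_j|\bigl(w_j-(w_j-1)\bigr)\ge|h|/A .
\]
So the vectors $g_{k(j)}$, $j\in B$, form a basis of $\RR^B$. There is therefore a unique $h$ with
\begin{equation}\label{solve}
\sum_{j\in B}h_j\,g_{k(j)}=F_0(x-y),
\end{equation}
and $|h|\le A\|x-y\|\le A^2\eta$. The vector $h$ depends on $T$ only through the pattern.

{\it Step 3: the coupling.} For good $T$ let $T'$ be obtained by adding $h_j$ to $T_{k(j)}$ for each $j\in B$. Each gap $T_k-T_{k-1}$ changes by at most $|h|\le\varepsilon$, so $T'$ lies in the simplex. The absolute changes of the gaps add up to at most $2|h|$.

Now pass from $(x,T)$ to $(y,T')$ in \eqref{rec}. By Lemma \ref{flow}(ii) the maps $z^k\mapsto v^k$ are nonexpansive for $|\cdot|$. Hence each $z^k$ changes by at most $\eta+2|s||h|\le3nA^2\eta$. By the same lemma each $\zeta^k$ and $\xi^k$ changes by at most $\varepsilon$. So $(y,T')$ has the same pattern as $(x,T)$. By \eqref{affine} and \eqref{solve}, the two pairs lead to the same state at time $t$.

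On the good points with a given pattern, $T\mapsto T'$ is a translation. Different patterns have disjoint images, because the pattern can be read off from $(y,T')$. The map is therefore injective and preserves Lebesgue measure. After removing the conditioning we get
\[
\PP(V^x(t)\in\cdot\,,\ T\text{ is good})\le\PP(V^y(t)\in\cdot).
\]
Thus the total variation distance at time $t$ is at most $\PP(T\text{ is not good})$.

{\it Step 4: most inputs are good.} By Lemma \ref{hit}, the Markov property and $\theta_j\le\Theta$, the probability that $L_j^x(t)+U_j^x(t)=0$ for some $j$ is at most $n2^{-\lfloor(u-1)/(10\Theta)\rfloor}$.

To bound the margin, put $Z(\tau)=\zeta\bigl(V^x(\sigma)-s(\tau-\sigma)\bigr)$, where $\sigma$ is the last arrival time strictly before $\tau$, or $0$ if there is none. This process is adapted and left-continuous, and $\zeta^k=Z(T_k)$. Between arrivals each $Z_j$ decreases at speed at least $1/A$, by Lemma \ref{flow}(iii). So the expected time in $[0,u]$ that $Z_j$ spends in any fixed interval of length $2\varepsilon$ is at most
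\[
\chi=2A\varepsilon(1+\Lambda u).
\]
In particular we can choose $t\in[u-1,u]$ with $\sum_j\PP(|Z_j(t)|\le\varepsilon)\le n\chi$. This takes care of $\zeta^{N+1}$.

By the compensation formula for the marked Poisson process, the expected number of pairs $(k,j)$ with $k\le N$ and $|\zeta_j^k|\le\varepsilon$ is at most $n\Lambda\chi$. Likewise, the expected number of $k$ with $|\xi^k|\le\varepsilon$ is at most $\Lambda\chi$. A gap of length at most $\varepsilon$ occurs with probability at most $2\Lambda\varepsilon+\Lambda^2u\varepsilon$. The sum of these four bounds is at most $5nA\varepsilon(1+\Lambda u)^2$, which proves the proposition.
\end{proof}

\subsection{The rate of convergence to equilibrium}
Proposition \ref{smooth} deteriorates for large arrival rates. However, a station with a large arrival rate is almost never empty, and can be deleted. Divide time into the {\it cells} $((k-1)b,kb]$, $k\ge1$, where $b=1/(2A)$. Call a cell {\it heavy} for $j$ if $J_j$ increases by more than $2K_j$ on it.

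\begin{lemma}\label{heavy}
A given cell is heavy for $j$ with probability at least $1-\exp(2-\lambda_j/(4A^2))$. In that case, whatever the initial state and the other inputs, station $j$ is full at some time in the cell and is not empty during the next cell.
\end{lemma}
\begin{proof}
We have $1-e^{-v}\ge v/2$ on $[0,1]$, and therefore
\[
\PP(J_j(b)\le2K_j)\le e^2\,\EE e^{-J_j(b)/K_j}\le\exp(2-\lambda_jbm_j/2).
\]
The first claim now follows from \eqref{units}. The workload of $j$ falls at speed at most $1$, and $2b\le K_j$. Without truncation it would rise by more than $K_j$ in a heavy cell, which is impossible. Once the station is full, it needs time at least $2b$ to empty.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every draining network, all service distributions and all arrival rates,
\[
d(t)\le C\,n^5A^{20}\,e^{-t/(40\Theta)},\qquad t\ge0 .
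\]
In particular $\gamma\ge1/(40\Theta)$ and $\tmix\le40\,\Theta\log(4Cn^5A^{20})$.
\end{theorem}
\begin{proof}
The statement does not depend on the units, so we keep those chosen above. Since $\Theta\ge1$, we may assume $t\ge7$. Call $j$ {\it fast} if $\lambda_j>4A^2t$, and {\it slow} otherwise.

Let $\bar d_0$ be the function $\bar d$ of the subnetwork of slow stations. Its total arrival rate is at most $4nA^2t$, and any two of its states satisfy $|x-y|\le n$. Apply Proposition \ref{wass} to it for a time $4t/7-3$, and then Proposition \ref{smooth} with $u=1+3t/7$. This gives
\begin{equation}\label{slowpart}
\bar d_0(t-2)\le\bigl(2n+15n^2A^4\cdot(5nA^2t^2)^2\cdot4n\bigr)e^{-t/(35\Theta)} .
\end{equation}
Let $\Omega_0$ be the event that every cell meeting $(0,t]$ is heavy for every fast station. By Lemma \ref{heavy}, $\PP(\Omega_0^c)\le3nAt\,e^{2-t}$. On $\Omega_0$ no fast station is empty during $(b,t]$, so there the slow stations evolve as their subnetwork.

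We now couple two copies of the whole network. They have the same input at the fast stations throughout, and at the slow stations during $[0,b]$ and $(t-1,t]$. Given the states at time $b$, we couple the slow inputs on $(b,t-1]$, independently of the fast inputs, so that the two subnetworks agree at time $t-1$ with maximal probability. As $t-1-b\ge t-2$, this probability is at least $1-\bar d_0(t-2)$.

Suppose that they agree and that $\Omega_0$ occurs. Then the slow stations and the increments of $L$ agree on $[t-1,t]$. So each fast station has the same net input in both copies on this interval, and its two workloads remain ordered. The interval contains a heavy cell. In this cell the lower workload reaches the capacity, and from then on the two workloads coincide. Hence
\[
d(t)\le\bar d(t)\le\bar d_0(t-2)+\PP(\Omega_0^c)\le1600\,n^5A^8t^4e^{-t/(35\Theta)} .
\]
Finally, $\frac1{35}-\frac1{40}=\frac1{280}$, and $t^4e^{-t/(280\Theta)}$ is at most an absolute constant times $\Theta^4\le A^{12}$.
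\end{proof}

{\bf Example.} Fix $p<1$. Call a network {\it homogeneous} with parameters $(\lambda,G,p)$ if $r_j=K_j=1$, $\lambda_j=\lambda$ and $G_j=G$ for all $j$, and all row and column sums of $P$ are at most $p$. For instance, each station of a regular graph may divide a fraction $p$ of its output evenly among its neighbors. Such a network is draining, with $s_j\ge1-p$ and $H\le1/(1-p)$. If $S$ has distribution $G$, Theorem \ref{main} gives
\[
\gamma\ge\frac{(1-p)^2}{40}\cdot\frac{\EE\bigl((S\wedge1)^2\bigr)}{\EE(S\wedge1)}
\]
for every $n$, every such $P$ and every $\lambda$.

\section{Converse Results}

\subsection{The order of the rate}

\begin{theorem}\label{sharp}
Consider a draining network in which each $G_j$ is concentrated on $(0,K_j/16]$. Then, with the infimum taken over all vectors of arrival rates,
\[
\frac1{40\Theta}\le\inf_\lambda\gamma\le\frac{352}{\max_j\theta_j}\le\frac{352H}{\Theta}.
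\]
\end{theorem}
\begin{proof}
Only the middle inequality needs proof. Fix $j$ and put $\lambda_j=s_j/m_j$, $X(t)=J_j(t)-s_jt$, $a=K_j/4$ and $\varphi(v)=((a^2-v^2)^+)^2$. The generator of $X$ acts by
\[
\mathcal L\varphi(v)=\lambda_j\,\EE\bigl(\varphi(v+S)-\varphi(v)-S\varphi'(v)\bigr),
\]
where $S\le a/4$ and $\lambda_j\EE S^2=16a^2/\theta_j$. The function $\varphi'$ is Lipschitz. Almost everywhere $\varphi''\ge-4a^2$, and $\varphi''(v)\ge0$ for $|v|\ge a/\sqrt3$. So $\mathcal L\varphi(v)\ge0$ if $|v|\ge5a/6$. For the other $v$ we have $\mathcal L\varphi(v)\ge-32a^4/\theta_j$ and $\varphi(v)\ge a^4/11$. Hence $e^{352t/\theta_j}\varphi(X(t))$ is a submartingale. Stopping it on leaving $(-a,a)$ yields
\[
\PP\bigl(|X(u)|<a\text{ for all }u\le t\bigr)\ge e^{-352t/\theta_j}.
\]

Start station $j$ at $K_j/4$ in one copy and at $3K_j/4$ in the other. Start all other stations full, and use a common input. Let $\epsilon>0$. By Lemma \ref{heavy}, if the other arrival rates are large enough, then with probability at least $e^{-\epsilon(t+1)}$ all cells meeting $(0,t]$ are heavy for all $i\ne j$. This event is independent of $X$, and on it no station $i\neq j$ is empty before time $t$. If in addition $|X|<a$ on $[0,t]$, then $\delta_j(t)=K_j/2$. Since always $\delta_j\ge0$,
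\[
\bar d(t)\ge\EE\delta_j(t)/K_j\ge\tfrac12e^{-352t/\theta_j-\epsilon(t+1)} .
\]
Thus $\gamma\le352/\theta_j+\epsilon$ for these arrival rates.
\end{proof}

\subsection{The order of the mixing time}

\begin{theorem}\label{logn}
Let $\lambda>0$, $p<1$ and $G(0,1/8]>0$. There are positive constants $c_1,c_2,n_0$, depending only on $(\lambda,G,p)$, such that every homogeneous network with these parameters and $n\ge n_0$ satisfies
\[
c_1\log n\le\tmix\le c_2\log n .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{main}. For the lower bound let $x=\frac12\one$ and $y=\one$, and use a common input. Choose $b\in(0,1/8]$ with $G[b,1/8]>0$, and divide time into steps of length $b$.

Suppose that $V_j^x\in[1/4,1/2]$ at the start of a step. If $V^x_j\ge3/8$, we require that $j$ has no arrival in the step. Otherwise we require exactly one arrival, with size in $[b,1/8]$. The requirement is met with conditional probability at least some $q=q(\lambda,G)\in(0,1)$. It keeps $V_j^x$ in $[1/8,1/2]$ and returns it to $[1/4,1/2]$ at the end of the step. While this goes on, $\delta_j$ can decrease only at a truncation in the upper copy, and such a truncation leaves $\delta_j\ge1/2$. Therefore
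\[
\EE|V^y(t)|-\EE|V^x(t)|\ge\frac n2\,q^{1+t/b}.
\]
One additional customer changes the total workload at time $t$ by at most $1$. The Poincar\'e inequality for Poisson processes \cite{LP} thus bounds the variances of $|V^x(t)|$ and $|V^y(t)|$ by $n\lambda t$. By Chebyshev's inequality,
\[
\bar d(t)\ge1-\frac{32\lambda t}{n\,q^{2+2t/b}} .
\]
For $t=c_1\log n$ with small $c_1$, the right-hand side tends to $1$.
\end{proof}

\subsection{Uniformity fails without drainage}
The {\it $M$-fold replication} of a network has $M$ copies of each station $j$, all with the data $r_j,K_j,G_j$. Each copy of $i$ sends the fraction $p_{ij}/M$ of its output to each copy of $j$. Arrival rates may differ between copies. Replication does not change $s_j$ or $H$, nor, in the draining case, $\Theta$ or $A$.

\begin{theorem}\label{dichotomy}
Fix any open network. Let $t_M$ be the supremum, over all arrival rates, of the mixing time of its $M$-fold replication. If the network is draining, then $t_M=O(\log M)$ as $M\to\infty$. If $s_j\le0$ for some $j$, then
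\[
t_M\ge\frac{K_j}{4H\max_ir_i}\,M .
\]
\end{theorem}
\begin{proof}
The first claim follows from Theorem \ref{main}. For the second, let $o$ be one copy of $j$, and let $P$ now denote the routing matrix of the replication. For a set $W$ of stations let $g^W$ be the solution of
\[
g_k=r_k\quad(k\in W),\qquad g_k=r_k\wedge(P^\top g)_k\quad(k\notin W).
\]
It exists and is unique by \eqref{norms}, and $g^\emptyset=0$.

If one station $k$ is added to $W$, the vector $\Delta$ of absolute changes of $g^W$ satisfies $\Delta\le P^\top\Delta+r_ke_k$. By \eqref{norms}, $|\Delta|\le Hr_k$. All entries of $P$ are at most $1/M$, so the inflow $(P^\top g^W)_o$ changes by at most $\epsilon=H\max_ir_i/M$. Add the stations one at a time, beginning with $o$. The inflow to $o$ moves from $0$ to $r_j-s_j\ge r_j$. Hence there is a set $W\ni o$ with
\[
|(P^\top g^W)_o-r_j|\le\epsilon .
\]

Give the stations in $W\setminus\{o\}$ a large arrival rate and start them full. Give all other stations arrival rate $0$. Start $k\notin W$ full if $(P^\top g^W)_k>r_k$, and empty otherwise. As long as no station in $W$ is empty, \eqref{model} is solved by $L(t)=(r-g^W)t$. During this time the stations outside $W$ do not move, and $V_o$ moves at speed at most $\epsilon$.

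Let $t<K_j/(4\epsilon)$. As the large arrival rate tends to infinity, the probability that a station in $W\setminus\{o\}$ empties before time $t$ tends to $0$. Outside this event, $V_o(t)<K_j/2$ if $V_o(0)=K_j/4$, and $V_o(t)>K_j/2$ if $V_o(0)=3K_j/4$. So $\bar d(t)\to1$, and $t_M\ge t$.
\end{proof}

\subsection{Co-adapted couplings can be exponentially slow}
Consider two copies $V,V'$ of a network, each driven by its own input. We call the coupling {\it co-adapted} if the two processes that count all arrivals are Poisson processes with respect to one common filtration. The arrival times are almost surely the jump times of the workload. So this class contains every coupling in which both workloads are Markov, with their given transition function, in a common filtration. The {\it coupling time} is
\[
\tau=\inf\{t:V(u)=V'(u)\text{ for all }u\ge t\}.
\]
All networks in the next theorem mix in time $O(\log n)$, by Theorem \ref{main}.

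\begin{theorem}\label{slow}
Let $\lambda>0$, $p<1$ and $G$ be given. There are $c,C'>0$ such that, for every homogeneous network with these parameters and with $p_{ij}>0$ for all $i\ne j$, the bound
\begin{equation}\label{expslow}
\PP(\tau\le t)\le C'(1+t)e^{-cn},\qquad t\ge0,
\end{equation}
holds in the following two cases.
\begin{itemize}
\item[(a)] The copies have a common input and start in $\alpha\one$ and $\alpha'\one$, where $1/2\le\alpha<\alpha'\le1$.
\item[(b)] $G$ is concentrated on a countable set, the coupling is co-adapted, and the copies start in $\alpha\one$ and $0$. Here $\alpha\in(1/2,1)$ lies outside a Lebesgue null set which does not depend on the coupling.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $b\in(0,1/4]$ with $G(2b,\infty)>0$, and let $Q_k=((k-1)b,kb]$. Call a station {\it receptive} in $Q_k$ if it has no arrival in $Q_k$ and, when $k\ge2$, has an arrival larger than $2b$ in $Q_{k-1}$. For fixed $k$ the stations are receptive independently, each with probability at least some $q=q(\lambda,G)>0$. Call $j$ {\it infected} when $\delta_j>0$. We use two facts.

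First, a receptive station is neither empty nor truncated during $Q_k$, in either copy. By \eqref{balance} and $p_{ij}>0$, if any $D_i$ increases during $Q_k$, then all receptive stations are infected at time $kb$.

Second, let $k_0=\lceil1/((1-p)b)\rceil$. Suppose that $i$ is infected at time $kb$ and has no arrival in $Q_{k+1},\ldots,Q_{k+k_0}$. Then $i$ ends up empty in both copies. By \eqref{balance}, $D_i$ increases in one of these intervals.

Call $k$ {\it bad} if one of the following holds:
\begin{itemize}
\item $k\ge1$ and fewer than $qn/2$ stations are receptive in $Q_k$;
\item at least $qn/2$ stations are infected at time $kb$, and each of them has an arrival in $Q_{k+1}\cup\dots\cup Q_{k+k_0}$.
\end{itemize}
By Chernoff's bound and the independence of future arrivals from the past,
\[
\PP(k\text{ is bad})\le e^{-qn/8}+\bigl(1-e^{-\lambda k_0b}\bigr)^{qn/2}.
\]
All stations are infected at time $0$. Suppose that no $k\le t/b+k_0$ is bad. By the two facts, every grid time $kb\le t$ with at least $qn/2$ infected stations is followed, within $k_0$ steps, by another grid time with at least $qn/2$ infected stations. So the copies differ at some time after $t$. A union bound gives \eqref{expslow}.

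(b) After enlarging $C'$, it suffices to bound $\PP(V(t)=V'(t))$ for positive integers $t$. Let $T=(T_1,\ldots,T_k)$ list the distinct times in $(0,t)$ at which at least one copy has an arrival. The {\it schedule} records $k$ and, for each of these times and each copy, whether a customer arrives, at which station and with which requirement. There are countably many schedules.

Fix a schedule. Let $f(\alpha,T)$ be the total workload at time $t$ of the first copy started in $\alpha\one$, and $g(T)$ that of the second copy started in $0$. Both functions are continuous, and $f$ is nondecreasing in $\alpha$. For each $T$, at most one $\alpha\in(1/2,1)$ satisfies
\begin{equation}\label{coincidence}
f(\alpha,T)=g(T)\qquad\text{and}\qquad f(\alpha',T)>f(\alpha,T)\text{ for all }\alpha'\in(\alpha,1].
\end{equation}
By Fubini's theorem, for almost every $\alpha$ the set of $T$ satisfying \eqref{coincidence} is Lebesgue null (and empty if $k=0$), simultaneously for all schedules and all integers $t$. Fix such an $\alpha$.

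Take any co-adapted coupling, and let $\mathcal N$ be the sum of the two counting processes. It has intensity $2n\lambda$ in the common filtration. Applying the compensation formula successively to $t_k,\ldots,t_1$ gives, for every Borel set $E\subset\RR^k$,
\[
\EE\int_{0<t_1<\dots<t_k}\one_E(t_1,\ldots,t_k)\,d\mathcal N(t_1)\cdots d\mathcal N(t_k)\le(2n\lambda)^k\,\mathrm{Leb}(E).
\]
So \eqref{coincidence} has probability zero. Almost surely, therefore, $V(t)=V'(t)$ implies $f(\alpha',T)=f(\alpha,T)$ for some $\alpha'>\alpha$. By monotonicity this means that $V^{\alpha'\one}(t)=V^{\alpha\one}(t)$ when both processes are driven by the input of the first copy. These events increase as $\alpha'\downarrow\alpha$, and by (a) each has probability at most $C'(1+t)e^{-cn}$. The same bound holds for their union.
\end{proof}

{\bf Remarks}.
1. The numerical constants and the powers of $n$ and $A$ in Theorem \ref{main} have not been optimized. Theorem \ref{sharp} determines the worst-case rate up to constants only when $H$ is bounded, and the exact dependence on long routes remains open.\\
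2. Independence of the inputs is used twice: in Lemma \ref{hit}, and in Proposition \ref{smooth}, where the arrival times of different stations are moved separately. Customers who bring work to several stations at once are not covered.

\end{document}
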